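\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,booktabs,natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\subsample}{\mathsf{subsample}}

\title{Subsampled R\'enyi Differential Privacy without Ternary Divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{wbk} bounded the R\'enyi differential privacy (RDP) of an arbitrary mechanism run on a sample drawn without replacement. Their proof builds a privacy notion for triples of datasets, proves a subsampling theorem for it, and converts back to RDP. We prove the same bound, with all its constants, in about half a page and without leaving RDP. At sampling ratio $\gamma$, the likelihood ratio of the subsampled mechanism is $1+\gamma(u-v)$, where $u$ and $v$ are likelihood ratios that each obey the RDP bounds of the original mechanism. The bound then follows from the binomial theorem, and a few more lines improve its constants.
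\end{abstract}

\section{Introduction}

Differential privacy (DP) \citep{dmns} limits how much the output of an algorithm can reveal about one record of its input. R\'enyi differential privacy \citep{mironov} states this limit through the moments of a likelihood ratio. RDP parameters add under composition, which makes them convenient for iterative algorithms.

Many such algorithms, noisy stochastic gradient descent among them \citep{abadi}, read only a random mini-batch in each round. To account for their privacy, one needs the RDP parameters of a mechanism $\cM$ applied to $m$ records chosen at random out of $n$. The main theorem of \citet[Theorem~9]{wbk} bounds these parameters for every $\cM$.\footnote{Numbered references to that paper follow its arXiv version.} Its hypothesis and conclusion both concern pairs of distributions, but its proof passes through a new divergence of three distributions. Is that detour needed?

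We show that it is not. This paper makes two contributions.
\begin{enumerate}
\item[\bf (i)] We give a short, self-contained proof of the full theorem (Theorem~\ref{thm:main}). Take two neighboring datasets, and condition each output distribution on the differing record being sampled. Both conditional distributions are close, in ordinary R\'enyi divergence, to the \emph{unconditional} output distribution. So they can be handled one at a time. This removes the ternary divergence, its subsampling theorem, and the case analysis that converts it back.
\item[\bf (ii)] The same two likelihood ratios give a sharper bound (Proposition~\ref{prop:sharp}). The constant $4$ in the quadratic term becomes $5/2$, the constant $2$ in the higher terms becomes $1$, and the exact pure-DP amplification bound is recovered in the limit.
\end{enumerate}

A remark on why the length of the proof matters. Bounds of this kind are built into privacy software, so they should be easy to verify. A recent formalization of RDP adopts a cruder subsampling rule because the published analyses are complicated \citep{sato}. The proof below needs nothing beyond Jensen's inequality for finite sums and the binomial theorem.

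\section{Background and Related Work}

We first fix notation and prove the one standard fact that we use. We then describe the earlier proofs.

\noindent\textbf{Datasets and Subsampling.}
A dataset is a multiset of records. Two datasets of equal size are \emph{neighbors} if they are equal or differ by the replacement of one record. Given an indexing $X=(x_1,\dots,x_n)$ and a set $J\subseteq[n]$, we write $X_J$ for the dataset of records with indices in $J$.

\begin{definition}[Subsample]
For $1\le m\le n$, let $\subsample(X)=X_J$, where $J$ is a uniformly random $m$-element subset of $[n]$. The sampling ratio is $\gamma=m/n$.
\end{definition}

\noindent\textbf{R\'enyi Differential Privacy.}
We write $\cM(X)$ for the output distribution of $\cM$ on $X$. Each argument below involves finitely many distributions, so we identify them with their densities with respect to a common measure. Pointwise statements hold almost everywhere. For $P$ absolutely continuous with respect to $Q$, the R\'enyi divergences are
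\[
D_j(P\|Q)=\frac{1}{j-1}\log\E_Q\big[(P/Q)^j\big]\quad(1<j<\infty),
\qquad
D_\infty(P\|Q)=\log\operatorname*{ess\,sup}\,(P/Q).
\]
For all other pairs they are $+\infty$.

\begin{definition}[R\'enyi Differential Privacy]
A mechanism $\cM$ is $(j,\epsilon)$-RDP if $D_j(\cM(X)\|\cM(X'))\le\epsilon$ for all neighbors $X,X'$. The case $j=\infty$ is pure $\epsilon$-DP.
\end{definition}

Averaging preserves a bound on R\'enyi divergence. This is well known \citep[Theorem~13]{veh}, and we include its proof for completeness.

\begin{lemma}[Mixtures]\label{lem:mix}
Let $P=\sum_i w_iP_i$ and $Q=\sum_i w_iQ_i$ be finite mixtures with the same weights, and let $1<j\le\infty$. If $D_j(P_i\|Q_i)\le\epsilon$ for all $i$, then $D_j(P\|Q)\le\epsilon$.
\end{lemma}
\begin{proof}
Assume $\epsilon<\infty$. For $j=\infty$, average the inequalities $P_i\le e^\epsilon Q_i$. For $j<\infty$, the ratio $P/Q$ is the mean of the ratios $P_i/Q_i$ with weights $w_iQ_i/Q$. Jensen's inequality gives $Q\,(P/Q)^j\le\sum_i w_iQ_i\,(P_i/Q_i)^j$, and the right side integrates to at most $e^{(j-1)\epsilon}$.
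\end{proof}

\noindent\textbf{Earlier Proofs.}
We know of two proofs of Theorem~\ref{thm:main}. The original one is organized around the ternary divergence $\E_R[\,|(P-Q)/R|^j\,]$. We keep several of its ideas: swapping the differing record into the sample, the cancellation~\eqref{eq:diff}, the binomial expansion, and two elementary bounds on a difference of nonnegative numbers. Each is justified where it is used. The second proof is due to \citet{sskg}, who recover the bound within a general theory of optimal transport between several conditional subsampling distributions.

\noindent\textbf{Other Related Work.}
The closest precedent for our approach is the $(\epsilon,\delta)$-DP analysis of \citet{bbg}. They compare conditional output distributions two at a time, using couplings and convexity. Their reduction to pairs rests on an identity for hockey-stick divergences, called advanced joint convexity. We need no such identity, because we compare with the unconditional distribution directly. \citet{bdrs} treat sampling without replacement for truncated concentrated DP, and \citet{bebp} obtain better RDP bounds for the Gaussian mechanism. Both use Taylor estimates of the kind that appears in Appendix~\ref{app:sharp}. For Poisson sampling with add/remove neighbors, see \citet{zw} and \citet{steinke}.

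\section{Our Results}

Section~\ref{sec:main} states the amplification theorem and proves it in full. Section~\ref{sec:sharp} gives an improvement, on which that proof does not depend.

\subsection{A Short Proof of Privacy Amplification for RDP}\label{sec:main}

\begin{theorem}[\citealp{wbk}, Theorem~9]\label{thm:main}
Let $\alpha\ge2$ be an integer and $\gamma=m/n$. Suppose that $\cM$, a mechanism on datasets of size $m$, is $(j,\epsilon(j))$-RDP for each $j\in\{2,\dots,\alpha,\infty\}$. Then $\cM\circ\subsample$ is $(\alpha,\epsilon'(\alpha))$-RDP on datasets of size $n$, with
\begin{multline*}
\epsilon'(\alpha)\le\frac1{\alpha-1}\log\bigg(1+\gamma^2\binom\alpha2\min\Big\{4(e^{\epsilon(2)}-1),\ e^{\epsilon(2)}\min\{2,(e^{\epsilon(\infty)}-1)^2\}\Big\}\\
+\sum_{j=3}^\alpha\gamma^j\binom\alpha j e^{(j-1)\epsilon(j)}\min\{2,(e^{\epsilon(\infty)}-1)^j\}\bigg).
\end{multline*}
\end{theorem}

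\noindent\textbf{Generality.}
The output space is arbitrary, and $\epsilon(\infty)=\infty$ is allowed, as for the Gaussian mechanism. We take $\epsilon(2),\dots,\epsilon(\alpha)$ finite, since otherwise there is nothing to prove.

\noindent\textbf{Proof Idea.}
Forcing the differing record into the sample changes at most one sampled record. The RDP guarantee of $\cM$ therefore applies to this change, just as it does to a change of the dataset.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Index the neighbors $X,X'$ so that they agree outside position $n$. Let $J$ be a uniform $m$-subset of $[n]$. Set $J^*=J$ if $n\in J$, and otherwise obtain $J^*$ by replacing a uniformly random element of $J$ with $n$. By symmetry in $1,\dots,n-1$, the set $J^*$ is uniform among the $m$-subsets containing $n$, so it has the law of $J$ given $n\in J$. Averaging over these sets, define
\[
p=\E\,\cM(X_J),\qquad q=\E\,\cM(X'_J),\qquad p^*=\E\,\cM(X_{J^*}),\qquad q^*=\E\,\cM(X'_{J^*}).
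\]
We must bound $D_\alpha(p\|q)$. We have $X_J=X'_J$ unless $n\in J$, an event of probability $\gamma$. Hence
\begin{equation}\label{eq:diff}
p-q=\gamma\,(p^*-q^*).
\end{equation}

The samples $X_{J^*}$, $X'_{J^*}$ and $X'_J$ share the $m-1$ records indexed by $J^*\setminus\{n\}$, so any two of them are neighbors. By Lemma~\ref{lem:mix},
\begin{equation}\label{eq:close}
D_j(P\|Q)\le\epsilon(j)\qquad\text{for all }P,Q\in\{p^*,q^*,q\}\text{ and }j\in\{2,\dots,\alpha,\infty\}.
\end{equation}
In particular $p^*,q^*,q$ have the same null sets. The ratios $u=p^*/q$ and $v=q^*/q$ are thus positive with mean $1$ under $q$, and~\eqref{eq:close} gives
\begin{equation}\label{eq:uv}
\E_q[u^j],\ \E_q[v^j]\le e^{(j-1)\epsilon(j)}\quad(2\le j\le\alpha),
\qquad
\max\{u,v\}\le e^{\epsilon(\infty)}\min\{u,v\}.
\end{equation}

By~\eqref{eq:diff}, $p/q=1+\gamma(u-v)$. Since $\E_q[u-v]=0$, the binomial theorem gives
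\begin{equation}\label{eq:binom}
\E_q\big[(p/q)^\alpha\big]\le1+\sum_{j=2}^\alpha\gamma^j\binom\alpha j\,\E_q|u-v|^j .
\end{equation}
Now $|u-v|=\max\{u,v\}-\min\{u,v\}$ is at most each of $\max\{u,v\}$, \ $(e^{\epsilon(\infty)}-1)v$ and $|u-1|+|v-1|$. With~\eqref{eq:uv}, these three bounds yield, in turn,
\begin{align*}
\E_q|u-v|^j&\le\E_q[u^j]+\E_q[v^j]\le2e^{(j-1)\epsilon(j)},\\
\E_q|u-v|^j&\le(e^{\epsilon(\infty)}-1)^j\,\E_q[v^j]\le(e^{\epsilon(\infty)}-1)^je^{(j-1)\epsilon(j)},\\
\E_q|u-v|^2&\le2\,\E_q\big[(u-1)^2+(v-1)^2\big]=2\,\E_q[u^2+v^2-2]\le4(e^{\epsilon(2)}-1).
\end{align*}
Insert the smallest applicable bound into each term of~\eqref{eq:binom}, take logarithms, and divide by $\alpha-1$.
\end{proof}

\noindent\textbf{Ordered Samples.}
The proof also covers a mechanism that reads its sample as a tuple, in the order drawn. Let $J$ be a uniform tuple of $m$ distinct indices and, if $n$ is absent, overwrite a uniformly random position with $n$. By symmetry, $J^*$ again has the law of $J$ given that it contains $n$. The three samples agree outside one position, and the rest is unchanged.

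\subsection{A Sharper Bound}\label{sec:sharp}

Two further pointwise inequalities for $u$ and $v$ improve the constants. The details are in Appendix~\ref{app:sharp}.

\begin{proposition}\label{prop:sharp}
Under the hypotheses of Theorem~\ref{thm:main},
\begin{multline*}
\epsilon'(\alpha)\le\frac1{\alpha-1}\log\bigg(1+\gamma^2\binom\alpha2\min\Big\{\tfrac52(e^{\epsilon(2)}-1),\ e^{\epsilon(2)}\min\{2,(e^{\epsilon(\infty)}-1)^2\}\Big\}\\
+\sum_{j=3}^\alpha\gamma^j\binom\alpha j e^{(j-1)\epsilon(j)}\big(1-e^{-\epsilon(\infty)}\big)^j\bigg).
\end{multline*}
\end{proposition}

Since $1-e^{-x}\le\min\{1,e^x-1\}$, no term here exceeds its counterpart in Theorem~\ref{thm:main}.

\noindent\textbf{Pure DP.}
If $\cM$ is $\epsilon$-DP, we may take $\epsilon(j)=\epsilon$ for every $j$. The coefficient of $\gamma^j\binom\alpha j$ in Proposition~\ref{prop:sharp} is then at most $e^\epsilon(e^\epsilon-1)^j$, so
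\[
\epsilon'(\alpha)\le\frac{\epsilon+\alpha\log\big(1+\gamma(e^\epsilon-1)\big)}{\alpha-1}.
\]
As $\alpha\to\infty$, the right side tends to $\log(1+\gamma(e^\epsilon-1))$, the optimal pure-DP bound \citep{bbg}. The corresponding limit in \citet{wbk} has $\gamma e^\epsilon$ in place of $\gamma$.

\section{Discussion}

The original proof and ours must both bound $\int|p^*-q^*|^j/q^{j-1}$, where all three densities are large mixtures. The original proof passes to the mixture components while the three densities are still tied together. It therefore needs a subsampling theorem for triples, and then a way back from triples to pairs. We bound the difference first. What remains are ordinary R\'enyi divergences, and~\eqref{eq:close} controls all of them at once. Table~\ref{tab:compare} lists the savings.

\begin{table}[ht]
\centering\small
\begin{tabular}{p{0.2\textwidth}p{0.42\textwidth}p{0.28\textwidth}}
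\toprule
Step & \citet{wbk} & This paper\\
\midrule
Auxiliary notions & Binary and ternary $|\chi|^\alpha$-divergences, each with a privacy definition (Definitions~14 and~15) & None\\[3pt]
Handling mixtures & A subsampling theorem for triples (Proposition~16), based on a Hessian computation (Lemma~20) & The standard fact about pairs (Lemma~\ref{lem:mix})\\[3pt]
The term $4(e^{\epsilon(2)}-1)$ & A ternary-to-binary comparison with four cases (Lemma~17) & $|u-v|\le|u-1|+|v-1|$\\[3pt]
The other terms & Two elementary inequalities (Lemmas~18 and~19), applied to a worst-case triple & The same inequalities, applied directly to $u$ and $v$\\
\bottomrule
\end{tabular}
\caption{The two proofs compared. Both also use the swap, the identity~\eqref{eq:diff} and the binomial theorem.}\label{tab:compare}
\end{table}

The derivation of \citet{sskg}, as outlined in their Section~3.3, also passes to components first. It couples up to four conditional subsampling distributions simultaneously, reduces to a worst-case divergence between small mixtures, and applies joint convexity again to separate their components. Our proof has no intermediate worst-case problem and no second round of convexity.

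Both frameworks have uses beyond this theorem. Optimal transport gives mechanism-specific and group guarantees. The ternary divergence helps when more is known about $\cM$ than its RDP parameters, as in Theorem~27 of \citet{wbk} and in the shuffle model \citep{gdd}. We do not reprove those results.

\section{Conclusion}

The RDP amplification theorem for sampling without replacement can be proved within RDP. Conditioning on one record being sampled changes the sample by at most one replacement, so the two ratios $u$ and $v$ inherit the moment bounds of $\cM$. Every coefficient in the theorem then comes from a one-line bound on $|u-v|$.

A natural next question is to find the best bound on $\E_q[(1+\gamma(u-v))^\alpha]$ for given RDP parameters. We do not claim that Proposition~\ref{prop:sharp} attains it.

\appendix

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

We keep the notation from the proof of Theorem~\ref{thm:main} and write $z_+=\max\{z,0\}$.

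\noindent\textbf{The Terms with $j\ge3$.}
For every $z\ge-1$,
\[
(1+z)^\alpha\le1+\alpha z+\binom\alpha2z^2+\sum_{j=3}^\alpha\binom\alpha j z_+^j .
\]
This is an equality if $z\ge0$ or $\alpha=2$. Otherwise it follows from Taylor's theorem, because the remainder $\binom\alpha3(1+\xi)^{\alpha-3}z^3$, with $z<\xi<0$, is negative. Take $z=p/q-1=\gamma(u-v)$. By~\eqref{eq:uv}, $v\ge e^{-\epsilon(\infty)}u$, so $(u-v)_+\le(1-e^{-\epsilon(\infty)})u$. Taking expectations gives
\[
\E_q\big[(p/q)^\alpha\big]\le1+\gamma^2\binom\alpha2\E_q\big[(u-v)^2\big]+\sum_{j=3}^\alpha\gamma^j\binom\alpha j\big(1-e^{-\epsilon(\infty)}\big)^je^{(j-1)\epsilon(j)}.
\]

\noindent\textbf{The Quadratic Term.}
We have already shown that $\E_q[(u-v)^2]\le e^{\epsilon(2)}\min\{2,(e^{\epsilon(\infty)}-1)^2\}$. For the other bound, three uses of the AM--GM inequality give
\[
u+v-1-uv\le(\sqrt u-\sqrt v)^2=\frac{(u-v)^2}{(\sqrt u+\sqrt v)^2}\le\frac{(u-v)^2}{4\sqrt{uv}}\le\frac{(u-v)^2}{8}\Big(\frac1u+\frac1v\Big).
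\]
Since $(u-v)^2=(u-1)^2+(v-1)^2+2(u+v-1-uv)$, it follows that
\[
(u-v)^2\le(u-1)^2+(v-1)^2+\frac14\cdot\frac{(u-v)^2}{u}+\frac14\cdot\frac{(u-v)^2}{v}.
\]
Apart from the factors $\frac14$, the four terms on the right have expectations $\int(P-Q)^2/Q=e^{D_2(P\|Q)}-1$, where $(P,Q)$ is $(p^*,q)$, $(q^*,q)$, $(q^*,p^*)$ and $(p^*,q^*)$ respectively. By~\eqref{eq:close}, each is at most $e^{\epsilon(2)}-1$. Hence $\E_q[(u-v)^2]\le\frac52(e^{\epsilon(2)}-1)$, which completes the proof. \qed

\end{document}
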